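# Exact Stability Thresholds for Episodic Backward Update with Linear Features and Target Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Backward Update (EBU) converges in deterministic tabular MDPs for every diffusion factor $\beta\in(0,1)$. We determine how far this guarantee extends to linear features under the standard coverage condition $\gamma\kappa<1$, which makes one-step $Q$-learning stable. Suppose the replay memory may change between target refreshes while keeping its feature Gram matrix. For full-batch updates, we find the exact worst-case threshold on $\beta$ for every discount $\gamma$, coverage constant $\kappa$ and target period. At $\kappa=1$, it falls from $2\sqrt{1-\gamma^2}$ for vanishing steps to $2(1-\gamma^2)$ when targets are fitted completely. Above it, EBU can diverge in a deterministic MDP with zero rewards. For a fixed memory, the vanishing-step threshold is exact without a target network. If the features are also state-based, it is exact for every target period. For such features, the drop in the threshold requires both a target network and a changing memory.

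## 1 Introduction

Episodic Backward Update, due to Lee, Choi and Chung [1], computes the targets of a whole episode from its end to its start. Each new target is mixed into the preceding maximization with a weight $\beta$, the diffusion factor. A large $\beta$ carries a delayed reward far back in one update. It can also inflate the values of a function approximator, as the Atari experiments in [1] show for $\beta=1$. The theory in [1] is tabular, however, and its deterministic convergence theorem allows every $\beta\in(0,1)$. It therefore does not describe the effect that $\beta$ was designed to control.

This leaves two questions. **(1)** If the features and data make one-step $Q$-learning stable, how large can $\beta$ be? **(2)** How does the answer depend on the target network and the replay memory?

For linear features, we answer **(1)** with a closed formula and matching counterexamples. For **(2)**, a longer target period lowers the threshold when the memory changes. At $\gamma=0.99$ and the best possible coverage, it drops from $0.282$ to $0.0398$. This happens even though the regression has the same Gram matrix in every period. With a fixed memory and state-based features, there is no drop.

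In Section 3, we give a three-step example and define the setting. In Section 4, we state the thresholds, whose proofs are in the appendices. In Section 5, we evaluate them at the hyperparameters of [1] and examine adaptive EBU.

## 2 Background

Consider a finite Markov decision process (MDP) with discount $\gamma\in(0,1)$ and optimal action values $Q^*$. Let $(s_t,a_t,r_t)_{t=1}^T$ be an episode that terminates after step $T$. Given values $Q$ and $\beta\in[0,1]$, Algorithm 2 of [1] forms the targets

$$
Y_T=r_T,\qquad Y_{t-1}=r_{t-1}+\gamma Z_t,\qquad
Z_t=\max\Big\{\max_{a\ne a_t}Q(s_t,a),\ (1-\beta)Q(s_t,a_t)+\beta Y_t\Big\}. \tag{1}
$$

The case $\beta=0$ is one-step $Q$-learning. Related trajectory-wise maxima and inequalities appear in Generalizable Episodic Memory [2], Highway RL [3] and Long-Horizon $Q$-Learning [4]. The guarantees we know for these methods are tabular or concern estimation bias.

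With linear features, one-step $Q$-learning can diverge [5]. Melo, Meyn and Ribeiro [6] and Chen et al. [7] prove convergence when the data cover the features of all actions well enough. We use the condition of [7, Assumption 3.3], applied to the replay memory. The stabilizing effect of target networks on one-step methods, and its limits, are studied in [8, 9, 10].

The closest earlier result is a counterexample of Yu, reported in [11]. On-policy linear TD($\lambda$) is stable for constant $\lambda$ [12], but can diverge when $\lambda$ alternates between 0 and 1 across states. Tree Backup and Retrace can also diverge with linear features [13]. Our counterexamples build on Yu's mechanism, since the maximum in (1) switches the trace coefficient between $0$ and $\beta$. In EBU, the switches depend on the current parameters, so the iteration is nonlinear.

Our goal is to locate the boundary between stability and divergence. The proofs borrow two tools from control theory: storage functions [14], and multipliers for monotone nonlinearities [15, 16]. We prove the forms of both that we need.

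## 3 Episodic Backward Update with Linear Features

### 3.1 A Motivating Example

Take $\gamma=0.99$ and $\beta=0.1$. Consider a corridor of three states with zero rewards, where both actions move forward and have the same features. If the current values are $v=(0,\tfrac12,1)$, then (1) gives

$$y=(0.54351,\ 0.99,\ 0),\qquad \lambda^2:=\|y\|^2/\|v\|^2>1.02 .$$

Give this corridor the two feature columns $v$ and $y/\lambda$. Give a second corridor the same columns in the opposite order. The two Gram matrices are equal.

Start from $\theta=(1,0)$. Fitting the targets on the first corridor returns $(0,\lambda)$. Fitting the new targets on the second returns $(\lambda^2,0)$. Alternating in this way, the parameters diverge, although $Q^*=0$ is representable.

By the theorems below, any one of three changes restores convergence: setting $\beta=0$, fitting the targets only partly ($\eta\le0.9$ in the notation below), or keeping both corridors in the memory.

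### 3.2 Replay Memory, Coverage and Target Period

Let $Q_\theta(s,a)=\phi(s,a)^\top\theta+o(s,a)$, with fixed offsets $o$. The offsets are zero in all counterexamples.

A *memory* is a finite list of complete episodes, collected by any behavior. Let $\Phi$ have one row $\phi(s_t,a_t)^\top$ per stored transition. We assume that $G=\Phi^\top\Phi$ is invertible. Write $V(\theta)$ for the vector of values $Q_\theta(s_t,a_t)$, and $Y(\theta)$ for the vector of targets (1). Unmarked norms are Euclidean or spectral.

**Definition 1 (Coverage).** A memory is *$\kappa$-covered* if

$$\sum_t\max_a\big(\phi(s_t,a)^\top\theta\big)^2\le\kappa^2\|\Phi\theta\|^2\qquad\text{for all }\theta .$$

Necessarily $\kappa\ge1$. Throughout, we assume $\gamma\kappa<1$ and put $\delta=\sqrt{1-\gamma^2\kappa^2}$.

In one *target period*, the learner freezes $Y(\theta_k)$. It then takes $C$ full-batch gradient steps of size $0<\alpha\le1/\|G\|$ on $\frac12\|Y(\theta_k)-V(\theta)\|^2$. The result is

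$$\theta_{k+1}=\theta_k+H\Phi^\top\big(Y(\theta_k)-V(\theta_k)\big),\qquad H=\alpha\sum_{j=0}^{C-1}(I-\alpha G)^j. \tag{2}$$

We allow $C=\infty$, which gives least squares. The matrix $K=\Phi H\Phi^\top$ is positive semidefinite, with norm

$$\eta=1-(1-\alpha\|G\|)^C\in(0,1].$$

We call $\eta$ the *fit fraction*. It is the largest fraction of the gap to the targets that one period closes.

**Definition 2 (Threshold).** For $\eta\in[0,1]$, let $\sigma\in[\delta^2,\delta]$ be the positive root of $\sigma^2=\delta^2(1-\eta+\eta\sigma)$. Define

$$\beta^*(\eta)=\frac{2\sigma}{\gamma^2+\delta^2}
=\frac{\eta\delta^2+\sqrt{\eta^2\delta^4+4(1-\eta)\delta^2}}{\gamma^2+\delta^2}. \tag{3}$$

It decreases from $\beta^*(0)=2\delta/(\gamma^2+\delta^2)$ to $\beta^*(1)=2\delta^2/(\gamma^2+\delta^2)$.

## 4 Theoretical Convergence

### 4.1 Changing Replay Memory

**Theorem 1.** *Run (2) with a memory that may change between periods, where*

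- *every memory is $\kappa$-covered, with $\gamma\kappa<1$;*
- *all memories have the same Gram matrix $G$ and at most $n$ transitions.*

*(a) If $\beta<\beta^*(\eta)$, there is a $\xi<1$ such that every period is a $\xi$-contraction in the norm $\|\theta\|_{H^{-1}}=(\theta^\top H^{-1}\theta)^{1/2}$. If also the MDP is deterministic and $\|Q_{\theta^\circ}-Q^*\|_\infty\le\varepsilon$, then*

$$\limsup_k\|\theta_k-\theta^\circ\|_{H^{-1}}\le\frac{2\varepsilon\sqrt{\eta n}}{1-\xi}.$$

*In particular, in a deterministic MDP, EBU converges geometrically to $Q^*$ whenever $Q^*$ is representable.*

*(b) If $\beta^*(\eta)<\beta\le1$, there is a deterministic MDP with two actions, two features and zero rewards that satisfies both conditions and has a run with $\|\theta_k\|=\lambda^k\|\theta_0\|$, where $\lambda>1$ and $\theta_0\ne0$. Its memory alternates between two single episodes, each with $G=I$.*

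The proof is in Appendix C. The alternation need not be imposed from outside. After an arbitrarily small increase in $\kappa$, it is produced by a greedy agent that plays one episode at each refresh and stores only that episode.

The intuition is that the maximum spreads a peak of the value function. An untried action preserves the peak, while the backward target raises the lower values that precede it. The largest value does not grow, but the sum of squares can. Regression on shared features then turns the wider profile into a taller one.

### 4.2 Fixed Replay Memory

Without a target network, the threshold is the endpoint $\eta=0$ of (3).

**Theorem 2.** *Fix a $\kappa$-covered memory of $n$ transitions, with $\gamma\kappa<1$. At step $k$, sample one of its episodes uniformly and independently, compute its targets from $\theta_k$, and take a gradient step of size $\alpha_k>0$ on half its summed squared error. Assume $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.*

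*(a) If $\beta<\beta^*(0)$, then $\Phi^\top(Y(\theta)-V(\theta))=0$ has a unique solution $\theta_\beta$, and $\theta_k\to\theta_\beta$ with probability 1. If also the MDP is deterministic and $\|Q_{\theta^\circ}-Q^*\|_\infty\le\varepsilon$, then $\|\Phi(\theta_\beta-\theta^\circ)\|/\sqrt n\le4\varepsilon/c$, where $c>0$ depends only on $\gamma,\kappa,\beta$.*

*(b) If $\beta^*(0)<\beta\le1$, there is a deterministic, zero-reward, $\kappa$-covered instance with one feature and one episode on which $\theta_k\to\infty$ from every $\theta_0>0$. Iteration (2) also diverges on it, for every $\alpha$ and $C$.*

Call the features *state-based* on a memory if $\phi(s_t,a)\in\{\phi(s_t,a_t),0\}$ for every stored transition and every action. Then $\kappa=1$. This includes a learned state value with arbitrary fixed advantages. It also includes optimal stopping with a known stopping payoff and recorded continuation actions [17].

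**Theorem 3.** *Fix a memory on which the features are state-based. If*

$$\beta<2\sqrt{1-\gamma^2},$$

*then (2) converges to $\theta_\beta$ from every initial point, for every $0<\alpha\le1/\|G\|$ and $1\le C\le\infty$. For $2\sqrt{1-\gamma^2}<\beta\le1$, it can diverge.*

The counterexamples of Theorem 1 are state-based when $\kappa=1$. Within this one class, least-squares EBU therefore has threshold $2\sqrt{1-\gamma^2}$ on a fixed memory and $2(1-\gamma^2)$ on a changing one.

Between these values, a single period can increase the squared error, so the argument for Theorem 1 does not apply. Appendix D instead bounds the whole sequence of periods. On a fixed memory, each transition applies the same monotone function in every period, and a rearrangement inequality shows that the increases cannot continue indefinitely.

## 5 Consequences for the Diffusion Factor $\beta$

### 5.1 Constant Diffusion Factor

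Table 1 evaluates (3). The experiments of [1] use $(\gamma,\beta)=(0.9,1)$ for mazes and $(0.99,0.5)$ for Atari. Both lie above the threshold for every target period. These are worst-case statements and do not contradict the reported scores. They show that a guarantee at those settings needs more than the coverage condition for one-step $Q$-learning.

**Table 1:** The threshold $\beta^*(\eta)$ for $\kappa=1$.

| $\gamma$ | $\eta=0$ | $\eta=0.5$ | $\eta=0.9$ | $\eta=0.99$ | $\eta=1$ |
|---|---|---|---|---|---|
| 0.9 | 0.872 | 0.719 | 0.495 | 0.395 | 0.380 |
| 0.99 | 0.282 | 0.210 | 0.109 | 0.054 | 0.040 |
| 0.999 | 0.089 | 0.064 | 0.030 | 0.011 | 0.004 |

A reward enters the target $j$ steps earlier with weight at most $(\gamma\beta)^j$. At $\kappa=\eta=1$, stability in Theorem 1 requires $\beta<4(1-\gamma)$. Little backward propagation remains when $\gamma$ is close to 1.

### 5.2 Adaptive Diffusion Factor

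Adaptive EBU [1] trains learners with $\beta=0,0.1,\dots,1$ and periodically copies the one with the best score. Having $\beta=0$ among them does not ensure stability.

Take $\gamma=0.99$ and a zero-reward corridor of 100 states with two identical actions. Use one feature, $v=(0.8,1,\dots,0.8,1)$. At $\theta=1$, the targets are $0.99$ at odd steps, $0.99(0.8+0.19\beta)$ at even steps before the last, and $0$ at the last. Hence a period multiplies any $\theta>0$ by $1+\eta X_\beta$, where

$$X_\beta=\frac{\langle v,y-v\rangle}{\|v\|^2}=\frac{9.2169\beta-3.592}{82}.$$

All scores are zero. Suppose that copying occurs after every fixed number of periods and that ties are broken uniformly at random. On the grid, $X_\beta$ has mean above $0.012$ and $|X_\beta|<0.07$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, the mean logarithmic growth per period exceeds $0.012\eta-0.005\eta^2>0$. By the strong law of large numbers, $\theta_k\to\infty$ with probability 1.

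## 6 Conclusion

With linear features and standard coverage, the deterministic guarantee for EBU extends up to an explicit diffusion factor and fails beyond it. For state-based features, a fully fitted target network and a changing memory together reduce that factor from order $\sqrt{1-\gamma}$ to order $1-\gamma$. One case remains unresolved. For a fixed memory with a target network and general action-dependent features, we only place the threshold between $\beta^*(\eta)$ and $\beta^*(0)$. We do not treat equality at the thresholds, learned features or adaptive optimizers.

## Appendix A  An inequality along one episode

Fix $\eta\in[0,1]$. Write $\beta^*=\beta^*(\eta)$, $x=1/(1-\sigma)$ and $J(v,d)=2vd+\eta d^2$. For $\ell\ge0$, define

$$W_\ell(v,d)=J(v,d)-x(v+d)^2+x\gamma^2\big[(\kappa^2-1)v^2+(v+\ell d)^2\big].$$

We have $x-1=x\sigma$ and $x-\eta=x\sigma^2/\delta^2$. Comparing the coefficients of $v^2$, $vd$ and $d^2$ gives

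$$W_\ell(v,d)=-\frac{x}{\delta^2}\Big[\big(\delta^2v+(\sigma-\gamma^2\ell)d\big)^2+\gamma^2(\gamma^2+\delta^2)\,\ell(\beta^*-\ell)\,d^2\Big]. \tag{4}$$

In particular, $W_\ell\le0$ for $0\le\ell\le\beta^*$.

**Lemma 1.** *If $\beta<\beta^*(\eta)$, there is a $c=c(\gamma,\kappa,\beta,\eta)\in(0,1)$ with the following property. On any $\kappa$-covered memory and for any $\theta,\theta'$, the vectors $v=V(\theta)-V(\theta')$, $y=Y(\theta)-Y(\theta')$ and $d=y-v$ satisfy*

$$2\langle v,d\rangle+\eta\|d\|^2\le-c\|v\|^2 .$$

*Proof.* Consider one episode, and put $m_t=\max_a|\phi(s_t,a)^\top(\theta-\theta')|\ge|v_t|$. Rewards cancel, so $y_T=0$. Set $y_0=0$. A maximum is 1-Lipschitz in the supremum norm, so for $1\le t\le T$,

$$y_{t-1}^2\le\gamma^2\max\{m_t^2,(v_t+\beta d_t)^2\}
\le\gamma^2\Big[m_t^2-v_t^2+\max_{\ell\in\{0,\beta\}}(v_t+\ell d_t)^2\Big].$$

Therefore

$$J(v_t,d_t)+x(y_{t-1}^2-y_t^2)\le\max_{\ell\in\{0,\beta\}}W_\ell(v_t,d_t)+x\gamma^2(m_t^2-\kappa^2v_t^2).$$

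Sum over $t$ and over episodes. By (4), whenever $\beta\le\beta^*$,

$$\sum_tJ(v_t,d_t)\le x\gamma^2\sum_t(m_t^2-\kappa^2v_t^2). \tag{5}$$

Coverage has not been used so far. By continuity, choose $\kappa'\in(\kappa,1/\gamma)$ whose threshold is still at least $\beta$. Apply (5) with $\kappa'$ and its multiplier $x'\ge1$. Since $\sum m_t^2\le\kappa^2\|v\|^2$, the lemma follows with $c=\gamma^2(\kappa'^2-\kappa^2)$. ∎

## Appendix B  An extremal episode

Consider a zero-reward corridor in which both actions move forward. Let $v_t$ be the value of the replayed action and $u_t$ the value of the other. The targets are

$$y_T=0,\qquad y_{t-1}=\gamma\max\{u_t,\ v_t+\beta(y_t-v_t)\}. \tag{6}$$

**Lemma 2.** *If $\beta^*(\eta)<\beta\le1$, there are finite sequences $0\le v_t\le u_t$ with*

$$\sum_tu_t^2\le\kappa^2\sum_tv_t^2\qquad\text{and}\qquad\sum_tJ(v_t,y_t-v_t)>0 .$$

*When $\kappa=1$, they satisfy $u=v$.*

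*Proof.* We first build a two-sided sequence that makes (5) tight at $\beta^*$.

Since $\beta^*<1$ and $\sigma\ge\delta^2$, we have $\delta<\gamma$. Thus $\gamma^2\beta^*-\sigma=\sigma(\gamma^2-\delta^2)/(\gamma^2+\delta^2)>0$. By (4), $W_0(v,y-v)$ vanishes when $y=\omega v$, and $W_{\beta^*}(v,y-v)$ vanishes when $v=\mu y$, where

$$\omega=1-\frac{\delta^2}{\sigma}\in[0,1-\delta],\qquad
\mu=\frac{\gamma^2\beta^*-\sigma}{\delta^2+\gamma^2\beta^*-\sigma}\in(0,1).$$

Put $q=\gamma(\mu+\beta^*(1-\mu))<\gamma$. For $h\ge\kappa$, put $p=\omega/(\gamma h)$. Then $p<1$, because $\gamma h\ge\sqrt{1-\delta^2}>1-\delta$. With the convention $0^0=1$, define

$$
\begin{aligned}
t\ge0:&\qquad v_t=p^t,\quad u_t=hp^t,\quad y_t=\omega p^t;\\
t<0:&\qquad y_t=\gamma h\,q^{-t-1},\quad u_t=v_t=\mu y_t .
\end{aligned}
$$

These sequences are square-summable and satisfy the recursion in (6) with factor $\beta^*$. The first entry attains the maximum for $t\ge0$, and the second for $t<0$. The corresponding form $W_\ell$ vanishes at every $t$, so

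$$J(v_t,y_t-v_t)+x(y_{t-1}^2-y_t^2)=x\gamma^2(u_t^2-\kappa^2v_t^2).$$

Summing gives $\sum_tJ(v_t,y_t-v_t)=x\gamma^2E(h)$, where

$$E(h)=\sum_t(u_t^2-\kappa^2v_t^2)=\frac{h^2-\kappa^2}{1-p^2}-\frac{\gamma^2(\kappa^2-1)\mu^2h^2}{1-q^2}.$$

Now keep $u$ and $v$, restrict them to $-j\le t\le j$, and compute the targets $y'$ with factor $\beta$ and $y'_j=0$. For $t\ge0$ the maximum is still $u_t$. Hence $y'_t=y_t$ for $-1\le t<j$. Next,

$$y'_{-2}=y_{-2}+\gamma^2h(1-\mu)(\beta-\beta^*)>y_{-2},$$

and $y'_t\ge y_t$ for $t<-2$ by induction.

The function $J(v,y-v)=\eta y^2+2(1-\eta)vy-(2-\eta)v^2$ is strictly increasing in $y\ge0$ when $v>0$. Let $\Delta(h)>0$ be its increase at $t=-2$. This increase is continuous in $h$ and independent of $j\ge2$. The change at $t=j$ tends to zero, so

$$\liminf_{j\to\infty}\sum_{|t|\le j}J(v_t,y'_t-v_t)\ge x\gamma^2E(h)+\Delta(h).$$

If $\kappa=1$, take $h=1$. Then $u=v$ and $E(h)=0$, so a large $j$ proves the lemma.

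If $\kappa>1$, then $E(\kappa)<0$. Also $E(h)>0$ for large $h$, since $\gamma^2(\kappa^2-1)<1-\gamma^2<1-q^2$. Take $h$ slightly below the smallest zero of $E$, so that $E(h)<0<x\gamma^2E(h)+\Delta(h)$. Both required inequalities then hold for large $j$. ∎

## Appendix C  Proofs of Theorems 1 and 2

In a deterministic MDP, backward induction shows that the targets computed from $Q^*$ are $Q^*(s_t,a_t)$. It also shows that changing $Q$ by at most $\varepsilon$ changes each target by at most $\gamma\varepsilon$. These are the pathwise forms of the fixed-point and contraction properties in [1]. Thus $\|Q_{\theta^\circ}-Q^*\|_\infty\le\varepsilon$ implies

$$\|Y(\theta^\circ)-V(\theta^\circ)\|\le2\varepsilon\sqrt n. \tag{7}$$

**Proof of Theorem 1(a).** Let $\mathcal F$ be the map (2) for any of the memories, and let $e=\theta-\theta'$. With $v,d$ as in Lemma 1,

$$\|\mathcal F\theta-\mathcal F\theta'\|_{H^{-1}}^2=\|e\|_{H^{-1}}^2+2\langle v,d\rangle+d^\top Kd\le\|e\|_{H^{-1}}^2-c\,e^\top Ge .$$

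This is a contraction with $\xi^2=1-c\,\lambda_{\min}(HG)$. By (7), $\|\mathcal F\theta^\circ-\theta^\circ\|_{H^{-1}}\le2\varepsilon\sqrt{\eta n}$. Hence

$$\|\theta_{k+1}-\theta^\circ\|_{H^{-1}}\le\xi\|\theta_k-\theta^\circ\|_{H^{-1}}+2\varepsilon\sqrt{\eta n},$$

which gives the bound. ∎

**Proof of Theorem 1(b).** Take $u,v,y$ from Lemma 2 and put $w=v+\eta(y-v)$. Since $\|w\|^2-\|v\|^2=\eta\sum_tJ(v_t,y_t-v_t)>0$, we have $\lambda:=\|w\|/\|v\|>1$.

Let $\Phi$ have two orthonormal columns whose span contains $v$ and $y$. Its rows $\phi_t^\top$ are the features of the replayed actions. Then $G=I$ and $H=\eta I$. Put $\theta_0=\Phi^\top v$ and $\theta_1=\Phi^\top w$, so that $\|\theta_0\|=\|v\|$ and $\|\theta_1\|=\lambda\|\theta_0\|$.

Let $e_t=(u_t^2-v_t^2)/\|v\|^2\ge0$. Give the other action at step $t$ the feature vector

$$\phi'_t=\frac{v_t\phi_t+e_t\theta_0}{u_t},$$

with $\phi'_t=\phi_t$ if $u_t=0$. Then $\phi_t'^\top\theta_0=u_t$. Since $v_t^2+e_t\|\theta_0\|^2=u_t^2$, the Cauchy–Schwarz inequality gives

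$$(\phi_t'^\top\theta)^2\le(\phi_t^\top\theta)^2+e_t\|\theta\|^2\qquad\text{for all }\theta .$$

As $\sum_te_t\le\kappa^2-1$, this episode is $\kappa$-covered. Its update map $\mathcal F_1$ is positively homogeneous and satisfies $\mathcal F_1\theta_0=\theta_1$.

Let $U$ be a symmetric orthogonal matrix that exchanges $\theta_0$ and $\theta_1/\lambda$. Build a second corridor with features $U\phi_t$ and $U\phi'_t$. It has the same Gram matrix and coverage, and its update map is $\mathcal F_2\theta=U\mathcal F_1(U\theta)$. Thus

$$\mathcal F_2\theta_1=U\mathcal F_1(\lambda\theta_0)=\lambda U\theta_1=\lambda^2\theta_0 .$$

Alternating the two memories proves the claim. When $\kappa=1$, we have $\phi'_t=\phi_t$, so the features are state-based. ∎

*Greedy data collection.* Before choosing $\Phi$, prepend one step whose two values equal its own target $v_\bullet>0$. This preserves both inequalities of Lemma 2. Let $\phi_\bullet$ be the corresponding row of $\Phi$.

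Merge the first states of the two corridors into one start state. Its two actions enter the respective corridors and have features $\phi_\bullet$ and $U\phi_\bullet$. No target uses the values at the start state, so the iterates are unchanged. At $\theta_0$ the two actions have values $(v_\bullet,v_\bullet/\lambda)$, and at $\theta_1$ they have values $(v_\bullet,\lambda v_\bullet)$. The greedy choice therefore alternates.

The merge increases $\kappa^2$ by at most $\|\phi_\bullet\|^2$. As $j\to\infty$ in Lemma 2, $v_\bullet\to0$. Meanwhile the Gram matrix of $(v,y)$ tends to that of two square-summable sequences. These are not proportional, since $y_0<v_0$ and $y_{-1}>v_{-1}>0$. Hence $\phi_\bullet\to0$.

**Proof of Theorem 2.** (a) Let $f(\theta)=\Phi^\top(Y(\theta)-V(\theta))$. This map is Lipschitz, and Lemma 1 with $\eta=0$ gives

$$\langle\theta-\theta',f(\theta)-f(\theta')\rangle\le-\tfrac c2\|\Phi(\theta-\theta')\|^2. \tag{8}$$

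So $\theta\mapsto\theta+\tau f(\theta)$ is a contraction for small $\tau>0$, and $f$ has a unique zero $\theta_\beta$.

The sampled update direction has mean a fixed positive multiple of $f(\theta_k)$, and its norm grows at most linearly in $\theta_k$. For $X_k=\|\theta_k-\theta_\beta\|^2$ and constants $B,c'>0$, it follows that

$$\mathbb E[X_{k+1}\mid\theta_0,\dots,\theta_k]\le(1+B\alpha_k^2)X_k+B\alpha_k^2-c'\alpha_kX_k .$$

The Robbins–Siegmund theorem [18] states that a nonnegative process satisfying this inequality with $\sum\alpha_k^2<\infty$ converges and has $\sum\alpha_kX_k<\infty$, almost surely. Since $\sum\alpha_k=\infty$, the limit is zero. For the error bound, apply (8) to $\theta_\beta$ and $\theta^\circ$, and use (7) with the Cauchy–Schwarz inequality.

(b) Apply Lemma 2 with $\eta=0$, and use $v_t,u_t$ as the scalar features of the two actions. This memory is $\kappa$-covered. For $\theta>0$ we have $f(\theta)=\theta\langle v,y-v\rangle$, with $\langle v,y-v\rangle>0$. Each step multiplies $\theta$ by $1+\alpha_k\langle v,y-v\rangle$, and each period of (2) multiplies it by $1+H\langle v,y-v\rangle$. Both products diverge. ∎

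## Appendix D  Proof of Theorem 3

Divergence follows from Theorem 2(b), whose example is state-based when $\kappa=1$. Convergence at $\beta=0$ follows from Theorem 1(a). Let $0<\beta\le1$, and set

$$b=\beta/2,\qquad\rho=1-b,\qquad g^2=1-b^2 .$$

In this appendix the index $k$ counts periods, and each term of a sequence is a vector in $\mathbb R^n$. For a square-summable sequence $(f_k)_{k\in\mathbb Z}$, write $\tilde f_k=f_k-\rho f_{k-1}$ and

$$\|f\|_\rho^2=\sum_k\|\tilde f_k\|^2=b^2\sum_k\|f_k\|^2+\rho\sum_k\|f_k-f_{k-1}\|^2. \tag{9}$$

**Lemma 3.** *Let $K$ be symmetric with $0\preceq K\preceq I$. Let $\psi,\chi:\mathbb R^n\to\mathbb R^n$ act coordinatewise by 1-Lipschitz functions that vanish at zero, with those of $\psi$ nondecreasing. Let $y$ be square-summable, and let $y_k=v_k=0$ for all sufficiently negative $k$. Suppose that*

$$d_k=y_k-v_k,\qquad v_{k+1}=v_k+Kd_k,\qquad N_k=\psi(\beta d_k),\qquad z_k=\chi(v_k+N_k).$$

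*Then $g\|z\|_\rho\le\|y\|_\rho$.*

*Proof.* Along an eigenvector of $K$ with eigenvalue $\nu\in(0,1]$, the sequence $v$ is a delayed convolution of $y$ with the summable sequence $\nu(1-\nu)^j$. Along the kernel of $K$ it is zero. All the sequences are therefore square-summable. By the last expression in (9), $\|z\|_\rho\le\|v+N\|_\rho$.

Put $M_k=\beta d_k-N_k$. In each coordinate, $M_k$ and $N_k$ are nondecreasing functions of $d_k$ that vanish at zero. Thus $\langle M_k,N_k\rangle\ge0$. Apply the rearrangement inequality in each coordinate to the cyclic shift of $\{-j,\dots,j\}$, and let $j\to\infty$. This gives $\sum_k\langle M_k,N_{k+1}\rangle\le\sum_k\langle M_k,N_k\rangle$. Hence

$$P:=\sum_k\langle M_k,\ N_k-\rho N_{k+1}\rangle\ge0 .$$

Take Fourier transforms $\hat f(\zeta)=\sum_kf_k\zeta^{-k}$ on $|\zeta|=1$. Put $F=1-\rho\zeta$ and $\tau=|1-\zeta|^2$. By Parseval's identity, $\|v+N\|_\rho^2+P/b$ is the average over the circle of

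$$I=|F|^2\|\hat v\|^2+2\operatorname{Re}\langle F\hat v+\hat d,\ F\hat N\rangle-\Big(\frac{\operatorname{Re}F}{b}-|F|^2\Big)\|\hat N\|^2 .$$

We have $|F|^2=b^2+\rho\tau$ and $\operatorname{Re}F=b+\rho\tau/2$. The coefficient in parentheses is thus $g^2+\rho\tau(1/\beta-1)\ge g^2$. Maximizing over $\hat N$ gives

$$g^2I\le|F|^2\big(g^2\|\hat v\|^2+\|F\hat v+\hat d\|^2\big). \tag{10}$$

We compare the expression in parentheses with $\|\hat y\|^2=\|\hat v+\hat d\|^2$ in an orthonormal eigenbasis of $K$. A component with eigenvalue zero has $\hat v=0$, so the two agree. A component with eigenvalue $\nu\in(0,1]$ has $\hat d=(\zeta-1)\hat v/\nu$, and

$$
\begin{aligned}
g^2|\hat v|^2+|F\hat v+\hat d|^2-|\hat v+\hat d|^2
&=\Big(\rho\tau+\frac2\nu\operatorname{Re}\big[(F-1)(\bar\zeta-1)\big]\Big)|\hat v|^2\\
&=\rho\tau\Big(1-\frac1\nu\Big)|\hat v|^2\le0 .
\end{aligned}
$$

So (10) yields $g^2I\le|F|^2\|\hat y\|^2$. Averaging over the circle and using $P\ge0$ proves the lemma. ∎

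**Proof of convergence.** With state-based features, (1) takes the form

$$Z_t=\max\big\{B_t,\ V_t+\max\{L_t,\ \beta(Y_t-V_t)\}\big\}.$$

Here $B_t$ is the largest offset among untried actions with feature zero. Similarly, $L_t$ is the largest offset difference $o(s_t,a)-o(s_t,a_t)$ among untried actions with feature $\phi(s_t,a_t)$. Empty maxima are $-\infty$. These constants do not depend on the period.

Let $v_k,y_k,z_k$ be the differences between $V,Y,Z$ at $\theta_k$ and at $\theta_\beta$. Centering the two maxima at $\theta_\beta$ gives $z_k=\chi(v_k+\psi(\beta(y_k-v_k)))$, with $\psi,\chi$ as in Lemma 3. By (2) and the equation for $\theta_\beta$, we have $v_{k+1}=v_k+K(y_k-v_k)$. By (1),

$$y_k=\gamma Sz_k\qquad(k\ge0),$$

where $S$ shifts each episode back by one step and puts zero at its last step. In particular, $\|S\|\le1$.

Since $v_0\in\operatorname{range}\Phi=\operatorname{range}K$, choose $y_{-1}$ with $Ky_{-1}=v_0$. Set $v_k=0$ for $k\le-1$ and $y_k=0$ for $k<-1$.

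Fix $j\ge1$ and replace $y_k$ by $\rho^{k-j}y_j$ for $k>j$. The resulting input is square-summable and has $\tilde y_k=0$ for $k>j$. Fed into the equations of Lemma 3, it reproduces the original $v_k,z_k$ for $0\le k\le j$. Therefore

$$g^2\sum_{k=1}^j\|\tilde z_k\|^2\le\sum_{k\le j}\|\tilde y_k\|^2\le\|\tilde y_{-1}\|^2+\|\tilde y_0\|^2+\gamma^2\sum_{k=1}^j\|\tilde z_k\|^2 .$$

The hypothesis $\beta<2\sqrt{1-\gamma^2}$ says exactly that $\gamma^2<g^2$. Hence $\sum_{k\ge1}\|\tilde z_k\|^2<\infty$. Since $\rho<1$, this implies $z_k\to0$, and then $y_k\to0$. Finally, $I-K$ has norm less than one on $\operatorname{range}\Phi$, so $v_k\to0$. As $G$ is invertible, $\theta_k\to\theta_\beta$. ∎
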